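# A Critical Exponent for Order-Preserving Submatrices and Lower Bounds for Their Minimization Variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Order-Preserving SubMatrix (OPSM) is a submatrix whose columns can be permuted so that every row strictly increases. Hochbaum and Levin gave a 3-approximation for MinOPSM, which asks for the fewest deleted entries. Their bound guarantees an OPSM of constant density when the optimal density is a constant above 2/3. We determine how far this threshold can be lowered.

There is a constant $\gamma$, with $1.29<\gamma\le 3.5$, such that for each fixed $\varepsilon>0$, an optimal density of $1/4+\varepsilon$ allows density $\Omega(\varepsilon^\gamma)$ to be found in polynomial time. Under the Small Set Expansion Hypothesis (SSEH), improving either the threshold or the exponent is NP-hard. With weighted entries the threshold is $1/2$ and the exponent is the same, and both are optimal under the Unique Games Conjecture (UGC).

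Under UGC, the same construction shows that weighted MinOPSM, unlike biclustering, is NP-hard to approximate within a factor of 2. We give a 9/4-approximation. Finally, when a row budget may be exceeded by a large fixed factor $\alpha$, the best factor for the number of deleted columns is $1+1/(2\sqrt\alpha)+O(\alpha^{-2/3})$ under SSEH.

## 1. INTRODUCTION

Ben-Dor et al. [2003] proposed searching gene expression data for a group of genes that all rank a group of conditions in the same way. The data form a real $m\times n$ matrix $A=(a_{ij})$. A submatrix is *order preserving* if some permutation of its columns makes all of its rows strictly increasing. Its *density* is the fraction of the entries of $A$ that it contains. In the weighted problem the entries have nonnegative weights summing to 1, and density means weight. The OPSM problem is to maximize the density, and MinOPSM is to minimize one minus the density.

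Ben-Dor et al. proved NP-hardness, and Trapp and Prokopyev [2010] studied exact methods. Hochbaum and Levin [2013] gave a 3-approximation for MinOPSM and extended it to weights. Their algorithm rests on a partial cover formulation, in which the column order and a budget $k$ are given. One must delete as few columns as possible while deleting at most $k$ rows. An *$(\alpha,\beta)$-approximation* deletes at most $\alpha k$ rows and at most $\beta$ times the optimal number of columns. They obtain $(3,3)$. We know of no later improvement of these factors.

Hochbaum and Levin point out that their results give no constant approximation for OPSM itself. Indeed, a factor of 3 says nothing once the optimal density falls to 2/3. Our main contribution is to locate the true threshold and to determine what can be found just above it. The threshold is $1/4$ without weights and $1/2$ with weights. At distance $\varepsilon$ above it, the best density attainable in polynomial time is $\varepsilon^{\gamma+o(1)}$ (Theorems 3.2 and 4.3). The lower bound assumes SSEH in the first case and UGC in the second. The exponent $\gamma$ comes from an extremal problem on sequences of sets. We prove $\log_4 6\le\gamma\le 7/2$, but we do not determine its value. The algorithm attains $\gamma$ without knowing it.

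For biclustering, the companion problem of Hochbaum and Levin, exponent 1 is attainable. The inequality $\gamma>1$ thus separates the two problems, and the examples behind it also limit the approximation factors.

- The best factor for weighted MinOPSM is at most $9/4$, and under UGC it is at least $217/108>2$.
- For $\alpha=3$, the best $\beta$ is at most $15/8$, and under SSEH it is at least $27/16$.
- For large $\alpha$, the best $\beta$ under SSEH is $1+1/(2\sqrt\alpha)+O(\alpha^{-2/3})$.

All statements of optimality presuppose P $\ne$ NP. UGC is due to Khot [2002], and SSEH to Raghavendra and Steurer [2010]. A proof of UGC has recently been announced [OpenAI 2026]. Given that proof, our weighted lower bounds need only P $\ne$ NP.

Hardness just below the two thresholds is in essence the known hardness of independent sets [Khot and Regev 2008] and of bicliques [Bhangale et al. 2016; Manurangsi 2017]. Our weighted reduction uses the subcube test of Bansal and Khot [2009], in the manner of Svensson [2013]. Matching a rounding algorithm by a reduction built from its worst example is an idea used by Kumar et al. [2011] for strict covering problems. The new ingredient is the extremal problem, together with its product construction and its polynomial upper bound.

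*Article Outline.* Section 2 studies the extremal problem. Section 3 presents the algorithm, and Section 4 the matching lower bounds. Section 5 treats the approximation factors, Section 6 compares them with biclustering, and Section 7 concludes.

## 2. SEPARATED SEQUENCES AND THE EXPONENT $\gamma$

### 2.1. The Extremal Problem

Let $S_1,\dots,S_s$ be subsets of a finite set $\Omega$ with a measure $\mu$. For $\omega\in\Omega$ put $K_\omega=\{v:\omega\in S_v\}$. One may think of $\omega$ as a solution and of $K_\omega$ as the columns that it keeps.

A point $\omega$ *leaves* $U\subseteq[s]$ if there are $u<v$ in $K_\omega$ with $u\in U$ and $v\notin U$. Let $\partial U$ be the set of points that leave $U$. The sequence is *$t$-separated* if every pair $j<k$ has a *cut*, meaning a set $U$ with

$$j\in U,\qquad k\notin U,\qquad \mu(\partial U)\le t.$$

Such a cut satisfies $S_j\cap S_k\subseteq\partial U$. Separation is preserved by taking a subsequence, by shrinking the sets, and by splitting a point into several points. It is also preserved by reversing the sequence, since we may complement the cuts.

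For $t\ge0$ and $e>0$, a *$(t,e)$-system* is a $t$-separated sequence with $\mu(S_v)\ge t+e$ for all $v$. Its *spread* is

$$\rho=\frac{\mu(\Omega)-t}{e}\ge1.$$

We define $\gamma$ as the infimum of the numbers $g$ such that every system satisfies $s\le\rho^g$. In particular, every system satisfies $s\le\rho^\gamma$.

Scaling the measure does not change the spread. Neither does *padding*, which adds a new point to all the sets and adds its measure to $t$. Padding can raise either $t/\mu(\Omega)$ or $t/(t+e)$ to any larger value below 1.

### 2.2. The Construction

LEMMA 2.1. *For each integer $a\ge2$ there is a system $G_a$ with $\mu(\Omega)=a^2$, $t=1$ and $e=a-1$. It has $2a$ sets and spread $a+1$.*

PROOF. Take the grid $[a]^2$ with counting measure. List the lines $X_i=\{i\}\times[a]$ first, and the lines $Y_j=[a]\times\{j\}$ after them. For $(X_i,Y_j)$ use the cut consisting of $X_i$ and all $Y_l$ with $l\ne j$. Only the point $(i,j)$ leaves it. For $(X_i,X_{i'})$ use $X_i$ together with all the $Y_l$, and for $(Y_j,Y_{j'})$ use $Y_j$ alone. No point leaves these cuts. ∎

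LEMMA 2.2. *From a $(t,e)$-system with $s$ sets and spread $\rho$, and a $(t',e')$-system with $s'$ sets and spread $\rho'$, one can construct a system with $ss'$ sets and spread $\rho\rho'$. If $t'/\mu'(\Omega')\le t/(t+e)$, the new system has the same $t$ and the same total measure as the first.*

PROOF. Pad the first system, if necessary, until the stated inequality holds. Shrink its sets to measure exactly $t+e$. Pad and scale the second so that $\mu'(\Omega')=1$ and $t'=t/(t+e)$. In $\Omega\times\Omega'$, list the sets $S_v\times S'_w$ in lexicographic order. Each has measure at least

$$(t+e)\Bigl(t'+\frac{1-t'}{\rho'}\Bigr)=t+\frac e{\rho'}.$$

For two indices with different first coordinates, use $U\times[s']$, where $U$ is a cut for those coordinates. Only points of $\partial U\times\Omega'$ leave it.

For two indices with the same first coordinate $v$, let $U'$ be a cut for their second coordinates. Use $\{v\}\times U'$ together with all indices whose first coordinate exceeds $v$. Only points of $S_v\times\partial U'$ leave this set, and their measure is at most $(t+e)t'=t$. ∎

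Repeatedly applying the lemma with $G_3$ as the second system gives systems $G_3^i$. They have total measure 9, $t=1$, $6^i$ sets and spread $4^i$.

### 2.3. The Upper Bound

THEOREM 2.3. $\log_4 6\le\gamma\le7/2$.

PROOF. The lower bound comes from $G_3$. Put $g=7/2$ and $C=100$. We prove $s\le C\rho^g$ by induction on $s$. Applying this bound to high powers of a system, using Lemma 2.2, then removes the constant.

We may assume $s>100$ and $e=1$, so that $\mu(\Omega)=t+\rho$. Call the first $\lfloor s/2\rfloor$ indices *early* and the last $\lfloor s/2\rfloor$ indices *late*. For early $j$ and late $k$, fix a cut $U_{jk}$. After splitting points, enlarge $\partial U_{jk}$ to a set $F_{jk}$ of measure exactly $t$. Define

$$A_{jk}=\bigcup_{v\text{ early},\ v\in U_{jk}}S_v\setminus F_{jk},\qquad B_{jk}=\bigcup_{v\text{ late},\ v\notin U_{jk}}S_v\setminus F_{jk}.$$

These are disjoint subsets of $\Omega\setminus F_{jk}$, so one of them has measure at most $\rho/2$. Reversing the sequence if necessary, assume that $\mu(A_{jk})\le\rho/2$ for at least half of the pairs. There are then a late index $k$ and a set $J$ of at least $(s-1)/4$ early indices such that $\mu(A_{jk})\le\rho/2$ for all $j\in J$. Put $D=\Omega\setminus S_k$. We have $\mu(D)\le\rho$ and $A_{jk}\subseteq D$. In particular, $\mu(S_j\cap D)\ge1$ for $j\in J$.

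We now pour water on $D$. Every point starts at level 0. Process the indices $v\in J$ in decreasing order. Index $v$ raises to level $h_v$ every point of $S_v\cap D$ that is below $h_v$, where $h_v$ is chosen so that the volume added is exactly 1. The final volume is $|J|$. Hence some $j\in J$ satisfies

$$h_j\ge |J|/\rho\ge\frac{s-1}{4\rho}.\tag{1}$$

Fix this $j$, and write $U=U_{jk}$ and $F=F_{jk}$. For $0\le x<h_j$ put

$$V(x)=\{v\in J\cap U:h_v>x\},\qquad A(x)=\bigcup_{v\in V(x)}S_v\setminus F,\qquad a(x)=\mu(A(x)).$$

Since $j\in V(x)$, we have $1\le a(x)\le\rho/2$. The sets indexed by $V(x)$ form a $(t,1)$-system on $F\cup A(x)$, with spread $a(x)$. By induction, $|V(x)|\le Ca(x)^g$.

Next let $x\le y<h_j$ and $\omega\in A(y)$. Then $\omega\in S_v$ for some $v\in V(y)$. The level of $\omega$ was therefore first raised above $y$ by an index $v'\ge v$, with $\omega\in S_{v'}$ and $h_{v'}>y$. As $\omega\notin F$, it does not leave $U$. Thus $v'\in U$, and so $v'\in V(x)$. The water at all these positions $(\omega,y)$ was consequently poured by members of $V(x)$. It follows that

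$$I(x):=\int_x^{h_j}a(y)\,dy\le|V(x)|\le Ca(x)^g.$$

The function $I$ is piecewise linear, with $I'=-a$. Hence $I^{1-1/g}$ decreases at rate at least $(1-1/g)C^{-1/g}$ on $[0,h_j)$. Using $I(0)\le C(\rho/2)^g$, we obtain

$$h_j\le\frac g{g-1}\,C\,(\rho/2)^{g-1}.$$

Together with (1), this gives $s-1\le\frac{28}{5}2^{-5/2}C\rho^g<0.99\,C\rho^g$. Since $C\rho^g\ge100$, the induction is complete. ∎

The reductions require nearly extremal systems with a prescribed $t$. Call a system *rational* if $t$ and the measures of all its points are rational.

LEMMA 2.4. *For every $0<g<\gamma$ there is $c>0$ with the following property. For every rational $t\in[1/9,1)$ and every $0<e\le1-t$, there is a rational $(t,e)$-system of total measure 1 with at least $c\,((1-t)/e)^g$ sets.*

PROOF. Choose a system $Q$ with $s_Q\ge2$ and $s_Q\ge\rho_Q^g$. Once its sets and cuts are fixed and $e_Q=1$, minimizing the spread is a linear program with integer data. We may therefore take $Q$ rational. Theorem 2.3 gives $\rho_Q>1$.

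Fix $i$ so large that $G_3^i$ and $Q$ satisfy the inequality in Lemma 2.2. Multiplying by $Q$ decreases $e$, so the inequality persists. After $j$ multiplications we have a rational system with $t/\mu(\Omega)=1/9$, spread $4^i\rho_Q^j$, and at least $\rho_Q^{gj}$ sets.

Take the largest $j$ for which this spread is at most $(1-t)/e$, and then pad and scale. If there is no such $j\ge0$, take the single set $\Omega$. The claim holds with $c=(4^i\rho_Q)^{-g}$. ∎

## 3. A LOCAL FORMULATION AND AN ALGORITHM FOR DENSE INSTANCES

### 3.1. The Formulation

As Hochbaum and Levin observed, it suffices to try the $m$ column orders obtained by sorting one row. Fix such an order, and number the columns accordingly. The variables $r_i,c_j\in[0,1]$ represent the deletion of row $i$ and of column $j$.

We add local distributions in the style of Sherali and Adams [1990]. For each set $T$ of at most $\ell$ columns, we require a probability distribution $\mu_T$ on the subsets $K\subseteq T$ satisfying

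$$(\mathrm{LP}_\ell)\qquad\begin{aligned}\mu_T\{K:j\notin K\}&=c_j&&\text{for all }j\in T,\\ \mu_T\{K:\text{row }i\text{ is not strictly increasing on }K\}&\le r_i&&\text{for all }i.\end{aligned}$$

For fixed $\ell$ these are polynomially many linear constraints. Every submatrix that is increasing in the chosen order gives a feasible solution.

Given a feasible solution and a threshold $t$, keep the rows with $r_i\le t$. Write $j\prec_t k$ if $j<k$ and $a_{ij}<a_{ik}$ in every kept row. This is a partial order. Each of its chains forms an OPSM with the kept rows.

LEMMA 3.1. *If $T$ is an antichain of $\prec_t$ with $|T|\le\ell$, then the sets $S_j=\{K:j\in K\}$, $j\in T$, are $t$-separated under $\mu_T$. If $0<e\le1$ and $\ell>e^{-7/2}$, the columns with $1-c_j\ge t+e$ can be covered by at most $e^{-\gamma}$ chains.*

PROOF. For $j<k$ in $T$, choose a kept row with $a_{ij}\ge a_{ik}$. Let $U=\{j\}\cup\{v\in T:a_{iv}>a_{ij}\}$, so that $k\notin U$. If $K$ leaves $U$, it contains $u<v$ with $a_{iu}\ge a_{ij}\ge a_{iv}$. Hence $\mu_T(\partial U)\le r_i\le t$.

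An antichain of at most $\ell$ columns with $1-c_j\ge t+e$ therefore gives a system of spread at most $1/e$. It has at most $e^{-\gamma}<\ell$ members. No larger antichain of such columns exists, since it would contain one of size $\ell$. The claim follows from the theorem of Dilworth [1950]: a finite order with no antichain larger than $w$ is a union of $w$ chains. ∎

### 3.2. The Algorithm

Set $e_0=\varepsilon/4$ and $\ell=\lfloor e_0^{-7/2}\rfloor+1$. For each column order, solve $(\mathrm{LP}_\ell)$ with the following objective.

- Without weights, minimize $\frac1m\sum_i r_i+\frac1n\sum_j c_j$.
- With weights $w_{ij}$, minimize $\sum_{i,j}w_{ij}\max(r_i,c_j)$.

For each $t\in\{r_1,\dots,r_m\}$, find the chain of $\prec_t$ that gives the largest density. This is a longest path computation in an acyclic graph. Return the best submatrix found.

### 3.3. The Density Guarantee

THEOREM 3.2. *Fix $\varepsilon>0$. Suppose the optimal density is at least $1/4+\varepsilon$ in the unweighted problem, or at least $1/2+\varepsilon$ in the weighted problem. The algorithm runs in polynomial time and returns an OPSM of density at least $(\varepsilon/4)^\gamma/8$.*

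PROOF. Consider a column order that agrees with an optimum, and let $\psi$ be the density returned.

In the weighted case put $z_{ij}=1-\max(r_i,c_j)$, so that $\sum w_{ij}z_{ij}\ge1/2+\varepsilon$. Apply Lemma 3.1 with $t=1/2$. For $e\ge e_0$, the entries with $z_{ij}\ge1/2+e$ lie in kept rows and in at most $e^{-\gamma}$ chains. Their weight is at most $\psi e^{-\gamma}$. Integrating over $e$ gives

$$4e_0=\varepsilon\le e_0+\frac{\psi\,e_0^{1-\gamma}}{\gamma-1}.$$

Thus $\psi\ge3(\gamma-1)e_0^\gamma$.

In the unweighted case, the row fraction and the column fraction of an optimum sum to at least $2\sqrt{1/4+\varepsilon}\ge1+\varepsilon$. Let $F(t)$ be the fraction of rows with $r_i\le t$. Let $G(t)$ be the fraction of columns with $1-c_j\ge t$. Then

$$\int_0^1\bigl(F(t)+G(t)-1\bigr)\,dt\ge\varepsilon.\tag{2}$$

Lemma 3.1 gives $F(t)G(t+e)\le\psi e^{-\gamma}$ for $e\ge e_0$.

Let $t_1$ be the least $t$ with $F(t)\ge1/2$, and let $t_2$ be the greatest $t$ with $G(t)\ge1/2$. At $t=t_1+e$ with $e\ge0$, the integrand in (2) is at most $G(t_1+e)$. At $t=t_2-e$ it is at most $F(t_2-e)$. Both quantities are at most 1, and at most $2\psi e^{-\gamma}$ when $e\ge e_0$. At all remaining $t$ the integrand is negative. Therefore

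$$4e_0\le2\Bigl(e_0+\frac{2\psi\,e_0^{1-\gamma}}{\gamma-1}\Bigr).$$

This gives $\psi\ge(\gamma-1)e_0^\gamma/2$. In both cases the theorem follows from $\gamma-1>1/4$. ∎

## 4. THE MATCHING LOWER BOUNDS

### 4.1. Blocks and Patterns

Fix a rational $(t,e)$-system of total measure 1, with $t>0$ and $s\ge2$ sets. By splitting points, assume that $\Omega=[q]$ has the uniform measure and that $tq$ is an integer. Let $P$ be the set of pairs $j<k$ in $[s]$.

For $p=(j,k)$ take a cut, remove the indices below $j$, and add those above $k$. Call the result $U_p$. No new point leaves it, so $\partial U_p$ is contained in a set $F_p$ of measure exactly $t$. Define *pattern $p$* to be the vector

$$b_v=\begin{cases}v-j,&v\in U_p,\\ v-k,&v\notin U_p.\end{cases}$$

Here $j=\min U_p$ and $k=\max([s]\setminus U_p)$. Thus, for $u<v$, we have $b_u\ge b_v$ exactly when $u\in U_p$ and $v\notin U_p$. Also $b_j=b_k$.

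Our matrices consist of consecutive *blocks* of $s$ columns. In each block, a row uses either one pattern or the default vector $(0,1,\dots,s-1)$. We add $2sh$ to all entries of the $h$th block, so that every row increases from one block to the next. We use two properties.

- **(P1)** If $\omega\notin F_p$, then pattern $p$ is strictly increasing on $K_\omega$.
- **(P2)** If every pattern is used in a block by some row of an OPSM, then that OPSM contains at most one column of the block.

Property (P2) holds for every column permutation, because each pair of columns is tied in some kept row.

### 4.2. The Weighted Problem

A *unique game* consists of a bipartite graph, a label set $\Sigma$, and a permutation $\pi_f$ of $\Sigma$ for each edge $f=(v,w)$. A labeling $\lambda$ satisfies $f$ if $\lambda(v)=\pi_f(\lambda(w))$. The value of the game is the largest fraction of edges that one labeling satisfies. UGC asserts that for every $\zeta>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

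Let $\nu$ be the product measure on $\{0,1\}^\Sigma$ in which each bit is 1 with probability $t$. We use the "It Ain't Over Till It's Over" theorem of Mossel et al. [2010]. The following form for several functions appears in Svensson [2013] and in Manurangsi [2017, Theorem 11 and its footnote].

FACT A. *For $t,\eta,\eta'\in(0,1)$ there are integers $L_0,d$ and a number $\kappa>0$, independent of $\Sigma$, with the following property. Suppose $g_1,\dots,g_{L_0}:\{0,1\}^\Sigma\to\{0,1\}$ have $\nu$-mean at least $\eta$, and no coordinate has degree-$d$ influence above $\kappa$ on two of them. Choose $y\sim\nu$, and let $D$ contain each coordinate independently with probability $\eta$. With probability at least $1-\eta'$, some $g_h$ equals 1 at a string that agrees with $y$ outside $D$.*

The only other property of influences that we need is that the degree-$d$ influences of a Boolean function sum to at most $d$.

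LEMMA 4.1. *Assume UGC, and suppose the fixed system has $t+e=1-t$. For every $\eta>0$ it is NP-hard to distinguish weighted matrices of optimal density at least $1-t-2\eta$ from those of optimal density at most $1/s+4\eta$.*

PROOF. We may take $\eta<1$ rational. Shrink each $S_j$ to measure exactly $1-t$. Obtain $L_0,d,\kappa$ from Fact A with $\eta'=\eta/s^2$. Choose an integer $L\ge s^2L_0/\eta$, and then choose $\zeta$ so that

$$(s^2L)^2\,\zeta\,\bigl(1+(d/\kappa)^2\bigr)\le\eta.\tag{3}$$

Given a unique game, replace each right vertex by $\lceil1/\zeta\rceil$ copies. This preserves the value. Two independent random edges at a left vertex now share their right endpoint with probability at most $\zeta$.

*Construction.* The rows are the pairs $(w,x)$, where $w$ is a right vertex and $x\in\{0,1\}^\Sigma$. There is one block for each outcome of the following experiment.

1. Choose a left vertex $v$ with probability proportional to its degree.
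2. Independently choose uniform edges $f_0$ and $f_{p,h}$ at $v$, for $p\in P$ and $h\in[L]$. Call their right endpoints $w_0$ and $w_{p,h}$.
3. Choose a uniform $z\in\Omega^\Sigma$, and choose $D\subseteq\Sigma$ as in Fact A.

For $f=f_{p,h}$, row $(w_{p,h},x)$ uses pattern $p$ in this block if

$$x_a=\mathbf 1[z_{\pi_f(a)}\in F_p]\qquad\text{whenever }\pi_f(a)\notin D.$$

Several patterns can be prescribed for a row only if two of the $w_{p,h}$ coincide. In that case choose any one of them. All other rows use the default vector.

Column $j$ of the block has one entry of nonzero weight. It lies in the row $(w_0,x)$ given by $x_a=\mathbf 1[z_{\pi_{f_0}(a)}\notin S_j]$. Its weight is the probability of the block divided by $s$. The matrix has polynomial size and total weight 1.

*Completeness.* Let $\lambda$ satisfy at least a $1-\zeta$ fraction of the edges. Keep the rows with $x_{\lambda(w)}=0$. Call a block *good* if all its edges are satisfied and $\lambda(v)\notin D$. This event has probability at least $1-2\eta$ and is independent of $z$. In a good block keep the columns $K_\omega$, where $\omega=z_{\lambda(v)}$. Keep no other columns.

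If a kept row uses pattern $p$ in a good block, then $\omega\notin F_p$. The submatrix is therefore order preserving by (P1). In a good block, the weighted entry of column $j$ is kept exactly when $\omega\in S_j$. The density is at least $(1-t)(1-2\eta)$.

*Soundness.* Suppose the value is at most $\zeta$, and fix an OPSM. Let $g_w(x)$ indicate that row $(w,x)$ is kept. Call $w$ *heavy* if the $\nu$-mean of $g_w$ is at least $\eta$. Let $\Lambda_w$ be the set of coordinates with degree-$d$ influence above $\kappa$ on $g_w$. Then $|\Lambda_w|\le d/\kappa$.

Let $\delta$ be the probability that two independent edges $f=(v,w)$ and $f'=(v,w')$ at a random $v$ satisfy $\pi_f(\Lambda_w)\cap\pi_{f'}(\Lambda_{w'})\ne\emptyset$. Label each $w$ by a random member of $\Lambda_w$. Label each $v$ by a random member of $\pi_{f'}(\Lambda_{w'})$, for a random edge $f'$ at $v$. Use arbitrary labels when these sets are empty. The expected fraction of satisfied edges is at least $\delta(\kappa/d)^2$. Hence $\delta\le\zeta(d/\kappa)^2$.

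The density of the OPSM is the probability, for a random block and a uniform $j\in[s]$, that the weighted entry of column $j$ is kept. Each of the following four events has probability at most $\eta$.

1. The vertex $w_0$ is not heavy, but the row of that entry is kept. Given the edges and $j$, the string of that row has distribution $\nu$, which gives the bound.
2. The vertex $w_0$ is heavy, but for some $p$ fewer than $L_0$ of the $w_{p,h}$ are heavy. For each $p$, exchangeability of $w_0,w_{p,1},\dots,w_{p,L}$ bounds the probability by $L_0/(L+1)$.
3. Two of the edges $f_{p,h}$ share their right endpoint, or have intersecting sets $\pi_f(\Lambda_w)$. The bound follows from (3).
4. The vertex $w_0$ is heavy, events 2 and 3 fail, and some pattern is used in the block by no kept row. To bound this, fix the edges and $p$. Apply Fact A to the functions $y\mapsto g_w(y\circ\pi_f)$ of $L_0$ edges $f=f_{p,h}$ with heavy endpoints $w$. The string $y_a=\mathbf 1[z_a\in F_p]$ has distribution $\nu$, so pattern $p$ is missing with probability at most $\eta/s^2$.

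Outside these events, the entry can be kept only if (P2) applies to its block. Such blocks contribute at most $1/s$ in total. ∎

### 4.3. The Unweighted Problem

We use SSEH only through the following result of Manurangsi [2017, Lemma 4].

FACT B. *Assume SSEH. For every $\zeta>0$ it is NP-hard to distinguish the following two cases for a hypergraph $(V,E)$.*

- *(Yes) There is a partition of $V$ into two equal parts, each of which entirely contains at least $(1/2-\zeta)|E|$ hyperedges.*
- *(No) Every set of at most $|V|/2$ vertices entirely contains at most $\zeta|E|$ hyperedges.*

LEMMA 4.2. *Assume SSEH. For the fixed system and every $0<\eta<1$, it is NP-hard to distinguish the following two cases for a matrix.*

- *(Yes) Some submatrix, increasing in the given column order, has at least $(1-\eta)(1-t)m$ rows and at least $(1-\eta)(t+e)n$ columns.*
- *(No) Every OPSM with at least $\eta m$ rows has at most $(1/s+\eta)n$ columns.*

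PROOF. Choose integers $N,M$, and then $\zeta>0$, so that

$$q^22^{-N}\le\eta/2,\qquad s^2(1-s^{-2})^{\eta M/2}\le\eta/2,\qquad s^2qN\zeta<\eta/2.$$

*Construction.* Say that two tuples of hyperedges *meet* if their corresponding entries all intersect. Let $X=(E^N)^q$. For each $p\in P$, fix a permutation $\phi_p$ of $[q]$ that maps $[tq]$ onto $F_p$.

The rows are the pairs $(x,h)\in X\times[M]$. The blocks are the pairs $(z,\tau)\in X\times P^M$. With $p=\tau_h$, row $(x,h)$ uses pattern $p$ in block $(z,\tau)$ if $x_a$ meets $z_{\phi_p(a)}$ for every $a\in[q]$. Otherwise it uses the default vector.

*Completeness.* Choose $\lceil(1/2-\zeta)|E|\rceil$ hyperedges inside each part, and color them 0 or 1 according to the part. Intersecting colored hyperedges have the same color.

Call $x\in X$ *proper* if all its hyperedges are colored and its $q$ color words in $\{0,1\}^N$ are distinct. The proper fraction is at least $1-2qN\zeta-q^22^{-N}\ge1-\eta$. The *leader* of a proper $x$ is the position of its lexicographically least word. By symmetry, the leader is uniform on $[q]$.

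Keep row $(x,h)$ if $x$ is proper and its leader is outside $[tq]$. In a block whose $z$ is proper and has leader $\omega$, keep the columns $K_\omega$. Keep no other columns. If a kept row with leader $a$ uses pattern $p$ in such a block, then $\omega=\phi_p(a)\notin F_p$. By (P1) the submatrix is increasing, and it has the required dimensions.

*Soundness.* Any two subsets of $E$ of relative size above $\zeta$ contain intersecting hyperedges, one from each. Otherwise their unions would be disjoint, and one union would have at most $|V|/2$ vertices.

By induction on $i$, any two subsets of $E^i$ of relative size above $i\zeta$ contain tuples that meet. Indeed, in each subset, more than a $\zeta$ fraction of the first coordinates have fibers of relative size above $(i-1)\zeta$. Choose two such coordinates that intersect, and apply the induction hypothesis to their fibers.

Now keep at least an $\eta$ fraction of the rows. For at least $\eta M/2$ values of $h$, the set $X_h=\{x:(x,h)\text{ is kept}\}$ has relative size at least $\eta/2>qN\zeta$. All but an $\eta/2$ fraction of the vectors $\tau$ take every value $p$ at some such $h$.

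Fix such a $\tau$, a pair $p$, and a corresponding $h$. By the preceding claim with $i=qN$, all but a $qN\zeta$ fraction of the $z$ receive pattern $p$ from a row $(x,h)$ with $x\in X_h$. Thus (P2) applies to all but an $\eta/2+s^2qN\zeta\le\eta$ fraction of the blocks. ∎

THEOREM 4.3. *Let $0<g<\gamma$, and let $\varepsilon>0$ be sufficiently small in terms of $g$.*

*(a) Under UGC, it is NP-hard to distinguish weighted matrices of optimal density at least $1/2+\varepsilon$ from those of optimal density at most $\varepsilon^g$.*

*(b) Under SSEH, it is NP-hard to distinguish unweighted matrices of optimal density at least $1/4+\varepsilon$ from those of optimal density at most $\varepsilon^g$.*

PROOF. Choose $g<g'<\gamma$. For (a), take a rational $t\in[1/2-3\varepsilon,\,1/2-2\varepsilon]$ and $e=1-2t$. For (b), take $t=1/2$ and $e=4\varepsilon$. In both cases Lemma 2.4 supplies a system with $s=\Omega(\varepsilon^{-g'})$.

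Apply Lemma 4.1 or Lemma 4.2 with sufficiently small $\eta$. The Yes instances have the stated density. The No instances have optimal density at most $2/s\le\varepsilon^g$. ∎

## 5. THE APPROXIMATION FACTORS

### 5.1. The Rounding

For rational $0<t<\theta<1$, call $(t,\theta)$ *admissible* if every $t$-separated sequence on a probability space, with all $\mu(S_v)>\theta$, satisfies

$$\sum_v(\mu(S_v)-\theta)\le1-\theta.$$

LEMMA 5.1. *Let $(t,\theta)$ be admissible and let $\ell>(\theta-t)^{-7/2}$. For every rational solution of $(\mathrm{LP}_\ell)$ there is a random chain of $\prec_t$ that omits each column $j$ with probability at most $c_j/(1-\theta)$.*

PROOF. Put $y_j=\max\{0,1-c_j/(1-\theta)\}$. By Lemma 3.1, an antichain of columns with $y_j>0$ has fewer than $\ell$ members and gives a $t$-separated sequence. By admissibility, its $y$-values sum to at most 1.

Let $M$ be a common denominator of the $y_j$, and replace column $j$ by $My_j$ mutually incomparable copies. Dilworth's theorem partitions the copies into $M$ chains, some possibly empty. A uniformly chosen chain contains column $j$ with probability $y_j$. ∎

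LEMMA 5.2. *The pair $(t,\ t+(1-t)/5)$ is admissible for every rational $0<t<1$.*

PROOF. For a $t$-separated sequence, call $R=\mu(\Omega)-t$ its *room*, and put $e_v=\mu(S_v)-t$. After scaling, we must show that $R=5$ and $e_v>1$ for all $v$ imply $\sum e_v\le s+4$.

Consider any room $R$ and $s\ge2$, and let $U$ be a cut for $(1,s)$. The sets indexed by $U$ avoid $S_s\setminus\partial U$. They therefore form a $t$-separated sequence with room at most $R-e_s$. Likewise, the remaining sets avoid $S_1\setminus\partial U$ and have room at most $R-e_1$. This split has two consequences.

First, $\sum e_v\le R$ when $s\le3$. This is clear for $s=1$. For $s=2,3$, one part of the split is $\{1\}$ or $\{s\}$, and induction applies to the other part. Averaging over triples then gives $\sum e_v\le Rs/3$ for $s\ge3$.

Second, suppose all $e_v>1$. Room at most 2 allows at most one set. By the split, room at most 3 allows at most two sets, and room at most 4 allows at most four.

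Now let $R=5$. For $s\le6$, the first consequence gives $\sum e_v\le s+4$. For $s\ge7$, each part of the split has room at most 4 and at most four sets. Thus $\sum e_v\le32/3<s+4$. ∎

LEMMA 5.3. *For sufficiently small rational $t>0$, there is an admissible pair $(t,\theta)$ with $\theta=\sqrt t/2+O(t^{2/3})$.*

PROOF. Consider a $t$-separated sequence with $s\ge2$ on a probability space, and put $p_h=\mu\{\omega:|K_\omega|\ge h\}$.

We first prove $p_2\le ts^2/4$, a bound of the type in Mantel's theorem. Let $U$ be a cut for $(1,s)$. The points lying in $S_1$ and in another set are covered by $\partial U$ and the intersections $S_1\cap S_v$ with $v\in U\setminus\{1\}$. Their measure is at most $|U|t$. The corresponding bound for $S_s$ is $(s-|U|)t$. Deleting one of these two sets therefore decreases $p_2$ by at most $\lfloor s/2\rfloor t$. The bound follows by induction, since $\sum_{i\le s}\lfloor i/2\rfloor=\lfloor s^2/4\rfloor$. Consequently,

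$$\frac{p_2}{s-1}\le\frac{\min\{1,ts^2/4\}}{s-1}\le\frac{\sqrt t}{2-\sqrt t}.$$

Next consider the points with $|K_\omega|\ge3$. Let $f(j,l)$ be the measure of those whose first two indices are $j,l$. Let $f'(l,k)$ be the measure of those whose second and third indices are $l,k$. Both quantities are at most $t$.

For a cut $U$ of $(j,k)$, the points counted by $f(j,l)$ leave $U$ if $l\notin U$. Those counted by $f'(l,k)$ leave it if $l\in U$. Different values of $l$ count disjoint sets of points. Hence

$$\sum_l f(j,l)f'(l,k)\le t\sum_l\min\{f(j,l),f'(l,k)\}\le t^2.$$

Put $d_l=\sum_jf(j,l)=\sum_kf'(l,k)$. Summing over $j<k$ gives $\sum d_l^2\le s^2t^2$. By Cauchy–Schwarz, $p_3=\sum d_l\le ts^{3/2}$.

For $3\le h\le s$, retain each index independently with probability $3/h$. A set of at least $h$ indices retains three or more with probability at least $1/2$, since an integer mean of a binomial variable is also its median. The number $s'$ of retained indices satisfies $\mathbb E[s'^2]\le\frac43(3s/h)^2$. Applying the bound on $p_3$ to the subsequence gives

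$$p_h\le2t\,\mathbb E[s'^{3/2}]\le13\,t\,(s/h)^{3/2}.$$

Therefore

$$\sum_{h\ge3}p_h\le\int_0^\infty\min\{1,13t(s/h)^{3/2}\}\,dh=3(13t)^{2/3}s\le34\,t^{2/3}(s-1).$$

We conclude that $\sum_v\mu(S_v)=\sum_hp_h\le1+(s-1)\theta$ whenever $\theta\ge\sqrt t/(2-\sqrt t)+34t^{2/3}$. This is the required inequality. The case $s=1$ is immediate. ∎

### 5.2. Weighted MinOPSM

THEOREM 5.4. *Weighted MinOPSM has a polynomial-time $9/4$-approximation. Under UGC, it is NP-hard to approximate within any constant factor below $217/108$.*

PROOF. Solve $(\mathrm{LP}_\ell)$ with the weighted objective, for each column order and a sufficiently large constant $\ell$. Apply Lemmas 5.1 and 5.2 with $t=4/9$, so that $1-\theta=4/9$. A deleted row has $r_i>4/9$, and column $j$ is deleted with probability at most $9c_j/4$. Entry $(i,j)$ is therefore deleted with probability at most $\frac94\max(r_i,c_j)$. The best chain does at least as well as the random one.

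For the lower bound, take $G_3^2$, which has 36 sets and spread 16. Pad and scale it to total measure 1 with $t=15/31$. Then $e=1/31$ and $t+e=1-t$. As $\eta\to0$, Lemma 4.1 gives the gap

$$\frac{35/36}{15/31}=\frac{217}{108}.\qquad∎$$

### 5.3. The Partial Cover Formulation

THEOREM 5.5. *Consider the partial cover problem with a given column order.*

*(a) There is a polynomial-time $(3,15/8)$-approximation. Under SSEH, a $(3,\beta)$-approximation is NP-hard for every $\beta<27/16$.*

*(b) For each sufficiently large fixed rational $\alpha$, there is a polynomial-time $(\alpha,\beta)$-approximation with $\beta=1+1/(2\sqrt\alpha)+O(\alpha^{-2/3})$. Under SSEH, an $(\alpha,\beta)$-approximation is NP-hard for every $\beta<1+1/(2\lfloor\sqrt\alpha\rfloor)$.*

PROOF. Minimize $\sum c_j$ over $(\mathrm{LP}_\ell)$ with the added constraint $\sum r_i\le k$. The threshold $t=1/\alpha$ deletes at most $\alpha k$ rows. By Lemma 5.1, a longest chain gives $\beta=1/(1-\theta)$. Lemmas 5.2 and 5.3 yield the two upper bounds.

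For the lower bounds, apply Lemma 4.2 to a system with $t<1/\alpha$. Take $\eta$ so small that $\alpha(t+\eta)\le1-\eta$, and set $k=\lfloor(t+\eta)m\rfloor$. A Yes instance needs at most $(1-t-e+\eta)n$ column deletions within this budget. A No instance needs at least $(1-1/s-\eta)n$, even when $\alpha k$ rows are deleted. Thus every factor below

$$\frac{1-1/s}{1-t-e}$$

is hard. For (a), pad $G_2$ so that $t$ approaches $1/3$ from below. Then $e$ approaches $2/9$, and the ratio approaches $27/16$. For (b), scale $G_a$ with $a=\lfloor\sqrt\alpha\rfloor+1$. Then $t=1/a^2$, $t+e=1/a$, and the ratio is $(2a-1)/(2a-2)$. ∎

## 6. COMPARISON WITH THE BICLUSTERING PROBLEM

Biclustering asks for a large all-ones submatrix of a 0–1 matrix. Its relaxation has the constraint $r_i+c_j\ge1$ for each zero entry. For every $t$, the rows with $r_i<t$ and the columns with $1-c_j\ge t$ already form an all-ones submatrix. Nothing is lost in passing to a chain.

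Standard threshold rounding therefore gives better bounds for this problem. Without weights, inequality (2) and $FG\ge F+G-1$ give density at least $\varepsilon$. With weights, an optimum of $1/2+\varepsilon$ forces the entries with $\max(r_i,c_j)<1/2$ to have weight at least $2\varepsilon$. The threshold $t=1/\alpha$ gives $\beta=\alpha/(\alpha-1)$. The weighted minimization problem has a 2-approximation [Hochbaum 1998]. Table I compares the two problems.

**Table I.** Polynomial-time guarantees and their limits.

| Quantity | Biclustering, attainable | OPSM, attainable | OPSM, limit |
|---|---|---|---|
| Density found from $1/4+\varepsilon$, unweighted | $\varepsilon$ | $\Omega(\varepsilon^\gamma)$ | $\varepsilon^{\gamma-o(1)}$ (SSEH) |
| Density found from $1/2+\varepsilon$, weighted | $2\varepsilon$ | $\Omega(\varepsilon^\gamma)$ | $\varepsilon^{\gamma-o(1)}$ (UGC) |
| Weighted minimization factor | $2$ | $9/4$ | $217/108$ (UGC) |
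| $\beta$ for $\alpha=3$ | $3/2$ | $15/8$ | $27/16$ (SSEH) |
| $\beta-1$ for large $\alpha$ | $1/(\alpha-1)$ | $(1+o(1))/(2\sqrt\alpha)$ | $1/(2\sqrt\alpha)$ (SSEH) |

## 7. CONCLUSIONS

One extremal problem on sequences of sets governs both the algorithm and the lower bounds for dense order-preserving submatrices. Under the stated hypotheses, the thresholds $1/4$ and $1/2$ and the exponent $\gamma$ are optimal. Under UGC, the gap between the factors 2 for biclustering and 3 for weighted MinOPSM can be narrowed but cannot be closed.

The numerical value of $\gamma$ remains open, as do the exact constants in Theorems 5.4 and 5.5(a). We have not determined the best factor for unweighted MinOPSM. Our algorithms also solve large linear programs, and it would be useful to know which of their guarantees can be obtained in the $O(m^2n)$ time of Hochbaum and Levin.

## REFERENCES

BANSAL, N. AND KHOT, S. 2009. Optimal long code test with one free bit. In *Proceedings of FOCS*.

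BEN-DOR, A., CHOR, B., KARP, R., AND YAKHINI, Z. 2003. Discovering local structure in gene expression data: The order-preserving submatrix problem. *J. Comput. Biol. 10*, 373–384.

BHANGALE, A., GANDHI, R., HAJIAGHAYI, M. T., KHANDEKAR, R., AND KORTSARZ, G. 2016. Bicovering: Covering edges with two small subsets of vertices. In *Proceedings of ICALP*.

DILWORTH, R. P. 1950. A decomposition theorem for partially ordered sets. *Ann. Math. 51*, 161–166.

HOCHBAUM, D. S. 1998. Approximating clique and biclique problems. *J. Algorithms 29*, 174–200.

HOCHBAUM, D. S. AND LEVIN, A. 2013. Approximation algorithms for a minimization variant of the order-preserving submatrices and for biclustering problems. *ACM Trans. Algorithms 9*, 2, Article 19.

KHOT, S. 2002. On the power of unique 2-prover 1-round games. In *Proceedings of STOC*.

KHOT, S. AND REGEV, O. 2008. Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. Syst. Sci. 74*, 335–349.

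KUMAR, A., MANOKARAN, R., TULSIANI, M., AND VISHNOI, N. K. 2011. On LP-based approximability for strict CSPs. In *Proceedings of SODA*. Preliminary version, arXiv:0912.1776.

MANURANGSI, P. 2017. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581.

MOSSEL, E., O'DONNELL, R., AND OLESZKIEWICZ, K. 2010. Noise stability of functions with low influences: Invariance and optimality. *Ann. Math. 171*, 295–341.

OPENAI. 2026. The Unique Games Theorem. Preprint, github.com/openai/math.

RAGHAVENDRA, P. AND STEURER, D. 2010. Graph expansion and the Unique Games Conjecture. In *Proceedings of STOC*.

SHERALI, H. D. AND ADAMS, W. P. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math. 3*, 411–430.

SVENSSON, O. 2013. Hardness of vertex deletion and project scheduling. *Theory Comput. 9*, 759–781.

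TRAPP, A. C. AND PROKOPYEV, O. A. 2010. Solving the order-preserving submatrix problem via integer programming. *INFORMS J. Comput. 22*, 387–400.
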